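# Minimax rates for affine stochastic delay differential equations with an unknown analytic forcing

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $X$ be the steady-state solution of

$$dX(t)=\Big(\int_{-r}^0X(t+u)g(u)\,du+m(t)\Big)dt+dW(t),$$

observed continuously up to time $T$. The weight $g$ ranges over the uniformly stable elements of a ball in $H^s([-r,0])$, $s>0$, a set assumed to have interior points. For $m=0$, Reiß found the minimax $L^2$-rates $T^{-s/(2s+3)}$ for estimation and $T^{-s/(2s+2.5)}$ for testing. We determine how far these rates extend to an unknown deterministic forcing $m=k*n$, where $k$ is a known kernel and $n$ is any input of mean power at most $L^2>0$.

For bounded even kernels with a finite second moment and a nonnegative transform $\hat k$ that is nonincreasing on $[0,\infty)$, uniformly consistent estimation is possible if and only if $\int(1+\xi^2)^{-1}\log\hat k(\xi)\,d\xi=-\infty$. For $\hat k(\xi)=1/\cosh(\tau\xi)$, which makes $m$ holomorphic in a strip of half-width $\tau$, the minimax risk is of exact order

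$$T^{-\frac{s}{2s+3}}+T^{-\gamma}(\log T)^{\gamma-\frac14},\qquad \gamma=\frac2\pi\arctan e^{-\pi r/(4\tau)}.$$

For this kernel and an interior hypothesis, the optimal separation rate for testing is $T^{-s/(2s+2.5)}$ plus the same second term.

## 1 Introduction

Systems with delayed feedback are seldom isolated. A population reacts to its own past and also to the weather, and an oscillation in the data may have either cause. We ask how regular an unobserved external influence must be if the feedback is still to be recovered, and how much accuracy is lost.

### Delay equations with forcing

Fix a memory length $r>0$ and a two-sided Brownian motion $W$. We consider

$$dX(t)=\Big(\int_{-r}^0X(t+u)g(u)\,du+m(t)\Big)dt+dW(t),\qquad t\in\mathbb R. \tag{1.1}$$

The characteristic function of the weight is $\chi_g(\lambda)=\lambda-\int_{-r}^0e^{\lambda u}g(u)\,du$, and $v_0(g)$ denotes the largest real part of its zeros. For $s,S,\delta>0$ put

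$$M=\{g\in H^s([-r,0]):\ \|g\|_s\le S,\ v_0(g)\le-\delta\}.$$

Throughout we assume that there is a weight $g_0$ with $\|g_0\|_s<S$ and $v_0(g_0)<-\delta$, and we fix any such weight.

The forcing is $m=k*n$. The known kernel $k$ is real, even and bounded, it satisfies $\int(1+t^2)|k(t)|\,dt<\infty$, and $\hat k$ is nonnegative and nonincreasing on $[0,\infty)$. The unknown deterministic input $n$ belongs to

$$\mathcal N=\Big\{n:\ \sup_{\ell\ge1}\frac1{2\ell}\int_{-\ell}^{\ell}n(t)^2\,dt\le L^2\Big\},\qquad L>0.$$

The main example is

$$k_\tau(t)=\frac1{2\tau\cosh(\pi t/(2\tau))},\qquad \hat k_\tau(\xi)=\frac1{\cosh(\tau\xi)}.$$

Every function in $k_\tau*\mathcal N$ is holomorphic in the strip $|\operatorname{Im}t|<\tau$. By the Poisson formula, the class contains all functions holomorphic there that are real on $\mathbb R$ and bounded by $L$.

### The estimation problem

Let $x_g$ be the fundamental solution, whose Laplace transform is $1/\chi_g$. We observe the steady state

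$$X(t)=\int_{-\infty}^tx_g(t-u)\,\big(dW(u)+m(u)\,du\big),\qquad -r\le t\le T,$$

and denote its law by $\mathbb P_{g,n}$. The minimax risk is

$$\mathcal R_T=\inf_{G_T}\ \sup_{g\in M,\ n\in\mathcal N}\mathbb E_{g,n}\big[\|G_T-g\|_{L^2}^2\big]^{1/2},$$

where $G_T$ runs through all estimators.

Without forcing, Reiß (2002) proved that this risk has order $T^{-s/(2s+3)}$. He obtained $T^{-s/(2s+2.5)}$ for testing, with a lower bound for $s>1/4$, and noted that a constant forcing can be removed by centring. For a general forcing, the normal equations of his Galerkin estimator acquire the term $T^{-1}\int_0^TX(t+\cdot)m(t)\,dt$, which does not tend to zero even for a sine wave.

Later work treats adaptation over Besov classes (Reiß, 2005), parametric inference from discrete samples (Küchler and Sørensen, 2013) and identifiability of autonomous nonlinear equations with known lags (Boussard, Debouchage and Saulus, 2026). We know of no earlier rate or consistency criterion for $g$ in (1.1), apart from the lower bound inherited from $m=0$.

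### The main results

Under the standing assumptions, $\mathcal R_T\to0$ if and only if

$$\int_{\mathbb R}\frac{\log\hat k(\xi)}{1+\xi^2}\,d\xi=-\infty \tag{1.2}$$

(Theorem 2). This is a quasi-analyticity condition. It fails for $\hat k(\xi)=\exp(-(1+\xi^2)^{p/2})$ with $0<p<1$, although the forcing is then infinitely differentiable.

For $k=k_\tau$ define

$$\gamma=\frac2\pi\arctan e^{-\pi r/(4\tau)}\in(0,\tfrac12),\qquad \rho_T=T^{-\gamma}(\log T)^{\gamma-1/4}.$$

We prove that $\mathcal R_T$ has exact order $T^{-s/(2s+3)}+\rho_T$ (Theorem 3). The separation rate for testing $g=g_0$ is $T^{-s/(2s+2.5)}+\rho_T$ (Theorem 4). Both results hold for every $s>0$ and $L>0$.

The unforced estimation rate therefore survives when $\tau$ exceeds

$$\tau^*=\frac{\pi r}{4\log\cot\frac{\pi s}{4s+6}},$$

and it deteriorates by a power of $T$ when $\tau<\tau^*$. The memory length, which affects only constants when $m=0$, now enters the exponent. For instance, $\gamma\approx0.27$ for $\tau=r$ and $\gamma\approx0.027$ for $\tau=r/4$, however large $s$ is.

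### A general guideline

The forcing masks the spectrum of $X$ at low frequencies. Since the memory is finite, the reciprocal of the unforced spectral density is an entire function of exponential type, so it can be continued from high frequencies to low ones. Section 2 prepares this argument and Section 3 carries it out. Section 4 constructs pairs of weights whose difference the forcing can hide, and Section 5 treats testing.

Several ideas are borrowed. Identification from unconfounded high frequencies appears in spatial regression (Guan et al., 2023). Harmonic measure is known to govern the stability of analytic continuation; see Trefethen (2020), and Batenkov, Demanet and Mhaskar (2019) for the extrapolation of entire functions. Polyanskiy and Wu (2019) derive minimax exponents from complex analysis in other models. Our continuation formula is of Carleman–Goluzin–Krylov type (Aizenberg, 1993), and the extremal function in Section 4.3 is modelled on Chebyshev polynomials.

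### Notation

We write $\langle\xi\rangle=(1+\xi^2)^{1/2}$ and $\hat u(\xi)=\int u(t)e^{-i\xi t}dt$. The $L^2$-norm is $\|\cdot\|$, and $\|Y\|_{\mathbb P}=\mathbb E[|Y|^2]^{1/2}$. Constants in $\lesssim$ and $\asymp$ depend only on $r,s,S,\delta,L,k,g_0$. The time $T$ is always taken sufficiently large.

## 2 The forced equation in the frequency domain

We first express the distance between two weights through their spectral densities. We then split the periodogram into noise, forcing and a remainder.

### 2.1 Weights and spectral densities

The map $v_0$ is continuous on $L^2([-r,0])$ (Reiß, 2002, Section 2.1), so $M$ is compact in $L^2$. On $\operatorname{Re}\lambda\ge-\delta/2$ the function $\chi_g$ has no zeros and $\chi_g(\lambda)-\lambda$ is bounded. Hence $|\chi_g(\lambda)|\asymp1+|\lambda|$ there, uniformly on $M$. Plancherel's theorem gives $\int_0^\infty e^{\delta t}x_g(t)^2dt\lesssim1$.

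Put $P_g(z)=\chi_g(iz)\chi_g(-iz)$. The unforced solution has spectral density $f_g=1/P_g$. For real $\xi$,

$$P_g(\xi)\asymp\langle\xi\rangle^2,\qquad |P_g(\xi)-\xi^2|\lesssim\langle\xi\rangle|\hat g(\xi)|,\qquad |P_g'(\xi)|\lesssim\langle\xi\rangle. \tag{2.1}$$

We abbreviate $P_{g_i}$ and $f_{g_i}$ by $P_i$ and $f_i$.

**Lemma 1.** *Let $g_1,g_2\in M$, $h=g_1-g_2$ and $F=P_1-P_2$.*

1. *$F$ is even and entire, and $|F(z)|\lesssim(1+|z|)e^{r|\operatorname{Im}z|}$.*
2. *$\int_{\mathbb R}\log(P_1/P_2)=0$.*
3. *$\|F/\langle\xi\rangle\|\asymp\|h\|$ and $\|F'/\langle\xi\rangle\|\lesssim\|h\|$.*
4. *For every $\eta>0$ there is $C_\eta$ with $\|\mathbf 1_{|\xi|>J}F/\langle\xi\rangle\|\le\eta\|h\|+C_\eta J^{-s}$ for all $J\ge1$.*

*Proof.* Part 1 follows by multiplying out $P_1$ and $P_2$. This also gives $|F|\lesssim\langle\xi\rangle|\hat h|$ and $|F'|\lesssim\langle\xi\rangle(|\hat h|+|\hat h'|)$ on $\mathbb R$, and hence the upper bounds in part 3.

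Let $\Lambda=\log(\chi_{g_1}/\chi_{g_2})$ on $\operatorname{Re}\lambda>-\delta/2$, with the branch that vanishes at infinity. For large $|\lambda|$ we have $|\lambda\Lambda|\lesssim|\chi_{g_1}-\chi_{g_2}|$. Thus $(1+\lambda)\Lambda$ lies in the Hardy space of the right half-plane, and $\Lambda(i\xi)=\hat v(\xi)$ for a real $v\in H^1(\mathbb R)$ supported in $[0,\infty)$.

The function $\log(P_1/P_2)$ is the Fourier transform of $v+v(-\cdot)$. Since $v(0)=0$, part 2 follows. The two summands are orthogonal in $H^1$, and $|e^\Lambda-1|\le|\Lambda|\max(1,|e^\Lambda|)$. Therefore

$$\|h\|\lesssim\|\langle\xi\rangle\hat v\|\lesssim\|\langle\xi\rangle\log(P_1/P_2)\|\lesssim\|F/\langle\xi\rangle\|.$$

For part 4 put $\sigma=\min(s,1/4)$. Extension by zero is bounded on $H^\sigma$. By interpolation, the norm in question is $\lesssim J^{-\sigma}\|h\|_\sigma\lesssim(J^{-s})^{\sigma/s}\|h\|^{1-\sigma/s}$. Young's inequality finishes the proof. ∎

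Part 2 is a form of Bode's sensitivity integral from control theory. We shall need it to obtain the correct power of $\log T$.

### 2.2 The periodogram

Let $\varphi_T(t)=(2/T)^{1/2}\sin(\pi t/T)\mathbf 1_{[0,T]}(t)$. The tapered periodogram is $I=|\widehat{\varphi_TX}|^2$. Put

$$Z(\xi)=\int e^{-i\xi t}\varphi_T(t)\,dW(t),\qquad N=\widehat{\varphi_Tn}.$$

The function $N$ is deterministic, and $\|N\|^2\le C_0$ uniformly in $T$ and $n\in\mathcal N$.

**Lemma 2.** *Define $E$ by $P_gI=|Z|^2+\hat k^2|N|^2+E$. For every bounded real function $\psi$ of compact support, uniformly in $g\in M$ and $n\in\mathcal N$,*

$$\Big\|\int\psi\,(|Z|^2-1)\Big\|_{\mathbb P}\lesssim\frac{\|\psi\|}{\sqrt T},\qquad \Big\|\int\psi E\Big\|_{\mathbb P}\lesssim\frac{\|\psi\hat k\|_\infty}{\sqrt T}+\frac{\|\psi\|+\|\psi\|_\infty}{T}.$$

*In particular,*

$$\Big\|\int\psi\,(I-f_g)\Big\|_{\mathbb P}\lesssim\|\hat k^2\psi f_g\|_\infty+T^{-1/2}\big(\|\psi f_g\|+\|\psi f_g\|_\infty\big). \tag{2.2}$$

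*Proof.* We have $\mathbb E|Z(\xi)|^2=1$. With $q=\widehat{\varphi_T^2}$, the covariance of $|Z(\xi)|^2$ and $|Z(\xi')|^2$ is $|q(\xi-\xi')|^2+|q(\xi+\xi')|^2$. Since $\|q\|^2\lesssim1/T$, the first bound follows.

Multiplying (1.1) by $\varphi_T$ and taking Fourier transforms gives $\chi_g(i\xi)\widehat{\varphi_TX}=Z+\hat kN+R$, where $R$ is the transform of

$$\varphi_T'(t)X(t)+\int\big(\varphi_T(t)-\varphi_T(t+u)\big)X(t+u)g(u)\,du+\int\big(\varphi_T(t)-\varphi_T(t-u)\big)n(t-u)k(u)\,du.$$

The Lipschitz constant of $\varphi_T$ is $O(T^{-3/2})$. By Minkowski's inequality,

$$\|R\|\lesssim T^{-3/2}\Big(\|X\|_{L^2[-r,T]}+\int|u|(T+|u|)^{1/2}|k(u)|\,du\Big).$$

The process $X$ is a stationary Gaussian process plus $x_g*k*n$, and the latter has norm $O(\sqrt T)$ in $L^2[-r,T]$. Hence $\mathbb E\|R\|^4\lesssim T^{-4}$.

Now

$$E=2\operatorname{Re}(Z\hat k\bar N)+2\operatorname{Re}\big((Z+\hat kN)\bar R\big)+|R|^2.$$

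The Itô isometry and Plancherel's theorem give $\|\int\psi\hat k\bar NZ\|_{\mathbb P}\lesssim\|\varphi_T\|_\infty\|\psi\hat kN\|$. The other two terms contribute at most $2(\|\psi Z\|+\|\psi\hat kN\|)\|R\|+\|\psi\|_\infty\|R\|^2$, and $\mathbb E\|\psi Z\|^4\lesssim\|\psi\|^4$. This proves the second bound. Replacing $\psi$ by $\psi f_g$ yields (2.2). ∎

The same proof applies to the normalised sine tapers on $[0,T/2]$ and $[T/2,T]$.

## 3 Upper risk bounds

A compactness argument gives consistency under (1.2). For $k=k_\tau$ we make the argument quantitative by an explicit continuation formula, which determines the distance our estimator minimises.

### 3.1 Consistency

We use the following classical fact (Koosis, 1988, Section III.G). An entire function $F\ne0$ of exponential type, with at most polynomial growth on $\mathbb R$, satisfies $\int\langle\xi\rangle^{-2}\log|F(\xi)|\,d\xi>-\infty$.

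**Proposition 1.** *Condition (1.2) implies $\mathcal R_T\to0$.*

*Proof.* Let $\mathcal V$ be the vaguely compact set of positive measures on $\mathbb R$ with mass at most $C_0$. Choose a sequence $(\psi_l)$ in $C_c(\mathbb R)$ that determines Radon measures, and put $d(\mu,\mu')=\sum_l2^{-l}\min(1,|\int\psi_l\,d(\mu-\mu')|)$. The map

$$\Gamma(g,\nu)=f_g\,(d\xi+\hat k^2d\nu)$$

is continuous on $M\times\mathcal V$ with respect to $d$.

Suppose that $\Gamma(g_1,\nu_1)=\Gamma(g_2,\nu_2)$. Then $F\,d\xi=\hat k^2(P_2\,d\nu_1-P_1\,d\nu_2)$ with $F=P_1-P_2$. Thus $|F|\le\langle\xi\rangle^2\hat k^2u$ almost everywhere for some $u\in L^1$. By (1.2) the logarithmic integral of $F$ is $-\infty$. Hence $F=0$, and $g_1=g_2$ by Lemma 1. By compactness, $g$ is a uniformly continuous function of $\Gamma(g,\nu)$.

Lemma 2 gives $\mathbb E\,d\big(I\,d\xi,\Gamma(g,|N|^2d\xi)\big)\to0$, uniformly in $g$ and $n$. Minimising the distance to $I\,d\xi$ over a finite $T^{-1}$-net of the range of $\Gamma$ therefore yields an estimator that is uniformly consistent in probability. Its risk tends to zero because $M$ is bounded. ∎

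### 3.2 A continuation formula

For the rest of Section 3 let $k=k_\tau$. Put

$$\kappa=\frac\pi{4\tau},\qquad b=\frac1{\cosh\kappa r},\qquad K=\frac1{4\tau}\log\frac T{\log T},\qquad B=bK,\qquad a_T=e^{-4\tau\gamma K}.$$

Then $\gamma=\pi^{-1}\arcsin b$ and $\rho_T\asymp K^{-1/4}a_T$.

**Lemma 3.** *There is an even holomorphic function $U$ on $\mathbb C\setminus\{x\in\mathbb R:|x|\ge B\}$, real on $(-B,B)$, with the following properties.*

1. *$e^{U(0)}=a_T$. On $(-B,B)$ we have $|U'|\le2\tau$ and $U(\xi)\le U(0)-c\xi^2/K$ with a constant $c>0$.*
2. *$\operatorname{Re}U(x\pm i0)=-2\tau\min(|x|,K)$ for $|x|\ge B$.*
3. *For $F$ as in Lemma 1 and $0<\xi<B$,*

$$F(\xi)=F(0)e^{U(\xi)-U(0)}+\xi^2e^{U(\xi)}\int_B^\infty\psi_\xi F,\qquad \psi_\xi(x)=\frac{2\operatorname{Im}e^{-U(x+i0)}}{\pi x(x^2-\xi^2)}. \tag{3.1}$$

*Proof.* Let $\beta=\sqrt{1-b^2}=\tanh\kappa r$. On the plane slit along $\{x\in\mathbb R:|x|\ge b\}$ take $y=\sqrt{b^2-z^2}$ with $\operatorname{Re}y>0$, and define

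$$V(z)=-\frac1\kappa\Big(z\arctan\frac{\beta z}y+\arctan\frac y\beta\Big),\qquad U(z)=KV(z/K).$$

Both arguments avoid the cuts of the principal arctangent. Differentiation gives

$$V'(z)=-\frac1\kappa\arctan\frac{\beta z}y,\qquad V''(z)=-\frac{\beta}{\kappa(1-z^2)y}.$$

Together with $V(0)=-\kappa^{-1}\arcsin b$, this proves part 1.

On the slit $x>b$ the quantity $\beta x/y$ is imaginary. Its modulus exceeds one exactly when $x<1$, and it is approached from the right half-plane. So $\operatorname{Re}V'$ equals $-2\tau$ on $(b,1)$ and $0$ on $(1,\infty)$. The singularity of $V'$ at $1$ is logarithmic, so $V$ is continuous up to each side of the slit. Since $V(b)=-2\tau b$, part 2 follows.

At infinity in the upper half-plane, $V'(z)=-i\kappa^{-1}\operatorname{artanh}\beta+O(|z|^{-2})=-ir+O(|z|^{-2})$. For fixed $K$ we get $\operatorname{Re}U(z)=r|\operatorname{Im}z|+O(1)$, so that $Fe^{-U}=O(1+|z|)$.

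Apply the residue theorem to $F(z)e^{-U(z)}/(z(z^2-\xi^2))$ on the slit plane. Large circles contribute nothing in the limit. The residues add up to $\xi^{-2}(F(\xi)e^{-U(\xi)}-F(0)e^{-U(0)})$. The integral along the slits, divided by $2\pi i$, equals $\int_B^\infty\psi_\xi F$. This is (3.1). ∎

### 3.3 Construction of the estimator

Since $2\gamma=\frac2\pi\arcsin b<b$, we may fix $b'\in(2\gamma,b)$ and put $j_0=\lceil b'K\rceil$. For $0\le\xi\le j_0$ and $x\ge B$ we then have

$$|\psi_\xi(x)|\lesssim x^{-3}e^{2\tau\min(x,K)},\qquad Ke^{-2\tau j_0}\lesssim\rho_T,\qquad \|\langle\cdot\rangle e^{U}\|_{L^2(0,j_0)}\lesssim K^{3/4}a_T\asymp K\rho_T. \tag{3.2}$$

**Definition 1.** For a locally integrable real function $\mu$ put

$$|\mu|_j^2=\Big(\int_j^{j+1}\mu\Big)^2+\int_j^{j+1}\Big(\int_j^x\mu\Big)^2dx,\qquad \mathcal C_\xi(\mu)=\sup_{g_1,g_2\in M}\Big|\int_B^T\psi_\xi P_1P_2\,\mu\Big|,$$

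and define the seminorms

$$[\mu]_{\rm lo}^2=\int_0^{j_0}\langle\xi\rangle^2e^{2U(\xi)}\mathcal C_\xi(\mu)^2d\xi,\qquad [\mu]_{i,J}^2=\sum_{i\le j<J}j^6|\mu|_j^2.$$

Integration by parts gives

$$\Big|\int_j^{j+1}\theta\mu\Big|\lesssim\|\theta\|_{H^1(j,j+1)}|\mu|_j. \tag{3.3}$$

**Proposition 2.** *For $g_1,g_2\in M$ and integers $J\ge j_0$,*

$$\|g_1-g_2\|\lesssim[f_1-f_2]_{\rm lo}+[f_1-f_2]_{j_0,J}+\rho_T+J^{-s}.$$

*Proof.* Let $h$ and $F$ be as in Lemma 1, so that $F=P_1P_2(f_2-f_1)$. Put

$$c_\xi=\int_B^\infty\psi_\xi F,\qquad \Xi=\|\langle\xi\rangle e^{U(\xi)}c_\xi\|_{L^2(0,j_0)},\qquad \Upsilon=\|F/\langle\xi\rangle\|_{L^2(j_0,\infty)}.$$

The part of $c_\xi$ beyond $T$ is $O(e^{2\tau K}/T)=O(1/K)$. Hence $\Xi\lesssim[f_1-f_2]_{\rm lo}+\rho_T$ by (3.2). Formula (3.1) gives $\|F/\langle\xi\rangle\|_{L^2(0,j_0)}\lesssim|F(0)|+\Xi$.

To bound $F(0)$, write $\log(P_1/P_2)=Fq$, where $q\asymp\langle\xi\rangle^{-2}$ is positive. Lemma 1(2) says that $\int_0^\infty Fq=0$. Insert (3.1) on $(0,j_0)$. The coefficient of $F(0)$ is at least $\int_0^1e^{-2\tau\xi}q(\xi)\,d\xi\gtrsim1$. The Cauchy–Schwarz inequality then gives $|F(0)|\lesssim\Xi+\Upsilon$. By Lemma 1(3), $\|h\|\lesssim\Xi+\Upsilon$.

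Next, (3.3) with $\theta=FP_1P_2$ yields $\int_j^{j+1}F^2\lesssim j^4\|F\|_{H^1(j,j+1)}|f_1-f_2|_j$. Multiply by $j^{-2}$, sum over $j_0\le j<J$, and use the Cauchy–Schwarz inequality and Lemma 1(3):

$$\|F/\langle\xi\rangle\|_{L^2(j_0,J)}^2\lesssim\|h\|\,[f_1-f_2]_{j_0,J}.$$

With Lemma 1(4) we obtain $\Upsilon\le\eta\|h\|+C_\eta([f_1-f_2]_{j_0,J}+J^{-s})$ for every $\eta>0$. For small $\eta$ the first term can be absorbed. ∎

**Proposition 3.** *Uniformly in $g\in M$, $n\in\mathcal N$ and $J\ge j_0$,*

$$\mathbb E[I-f_g]_{\rm lo}^2\lesssim\rho_T^2,\qquad \mathbb E[I-f_g]_{j_0,J}^2\lesssim\rho_T^2+J^3/T.$$

*Proof.* Let $\mu=I-f_g$. Applying (2.2) to indicator functions gives $\mathbb E|\mu|_j^2\lesssim j^{-4}(e^{-4\tau j}+T^{-1})$. Summation and (3.2) prove the second bound.

By (2.1), $P_1P_2=x^4+\theta$ with $\|\theta\|_{H^1(j,j+1)}\lesssim j^3$, uniformly in $g_1,g_2$. Thus (3.3) gives

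$$\mathcal C_\xi(\mu)\lesssim\Big|\int_B^Tx^4\psi_\xi\mu\Big|+\sum_{j\ge\lfloor B\rfloor}j^3\,|\mathbf 1_{[B,T]}\psi_\xi\mu|_j.$$

By (2.2) and (3.2), the first term has $\|\cdot\|_{\mathbb P}$-norm $\lesssim K^{-1}+T^{-1/2}e^{2\tau K}K^{-1/2}\lesssim K^{-1}$. The $j$-th summand has norm $\lesssim j^{-2}(1+T^{-1/2}e^{2\tau K})\lesssim j^{-2}$. Hence $\|\mathcal C_\xi(\mu)\|_{\mathbb P}\lesssim K^{-1}$, and the last estimate in (3.2) proves the first bound. ∎

Take $J=\lceil T^{1/(2s+3)}\rceil$ and $[\cdot]_T=[\cdot]_{\rm lo}+[\cdot]_{j_0,J}$. By compactness there is a finite set $M_T\subset M$ whose spectral densities form a $T^{-1}$-net of $\{f_g:g\in M\}$ for this seminorm. Let $G_T$ minimise $[I-f_{g'}]_T$ over $g'\in M_T$.

**Theorem 1.** *For $k=k_\tau$ this estimator satisfies*

$$\sup_{g\in M,\ n\in\mathcal N}\mathbb E_{g,n}\big[\|G_T-g\|^2\big]^{1/2}\lesssim T^{-\frac s{2s+3}}+\rho_T.$$

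*Proof.* The triangle inequality gives $[f_{G_T}-f_g]_T\le2[I-f_g]_T+T^{-1}$. Apply Propositions 2 and 3. ∎

## 4 Lower risk bounds

We place Gaussian priors on the input, so that the observed process becomes stationary. The task is then to find a perturbation of $P_0$ that comes from a weight in $M$ and can be offset, exactly or nearly, by a change in the spectrum of the input.

### 4.1 Hiding a change of weight

**Lemma 4.** *Let two continuous, centred, stationary Gaussian processes have spectral densities $f\gtrsim\langle\xi\rangle^{-2}$ and $\tilde f$. On an interval of length $\ell$, their laws have total variation distance $\lesssim(\ell+2)^{1/2}\|\langle\xi\rangle^2(\tilde f-f)\|$.*

*Proof.* It suffices to bound the distance for finitely many times $t_l\in[0,\ell]$, uniformly in their choice. Let $(u_j)$ be an orthonormal basis of the span of the functions $e^{-(t-t_l)}\mathbf 1_{t\ge t_l}$. Each $u_j$ vanishes on $(-\infty,0)$ and is a multiple of $e^{-t}$ on $[\ell,\infty)$. Bessel's inequality therefore gives $\sum_j|\hat u_j(\xi)|^2\le\ell+2$.

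After the corresponding linear change of coordinates, the first covariance matrix is $\Sigma=\big(\frac1{2\pi}\int\hat u_j\overline{\hat u_l}\langle\xi\rangle^2f\big)_{j,l}$. The second, $\tilde\Sigma$, has $\tilde f$ in place of $f$. Thus $\Sigma\gtrsim\mathrm{Id}$, and Bessel's inequality gives

$$\|\tilde\Sigma-\Sigma\|_{HS}^2\lesssim\sum_j\|\hat u_j\langle\xi\rangle^2(\tilde f-f)\|^2\le(\ell+2)\|\langle\xi\rangle^2(\tilde f-f)\|^2.$$

Let $\lambda_j$ be the eigenvalues of $\Sigma^{-1/2}(\tilde\Sigma-\Sigma)\Sigma^{-1/2}$. We may assume $\sum\lambda_j^2\le1/4$, since otherwise there is nothing to prove. The Kullback–Leibler divergence is then $\frac12\sum(\lambda_j-\log(1+\lambda_j))\le\frac12\sum\lambda_j^2$, and Pinsker's inequality applies. ∎

For $g_1\in M$ let

$$e_T(g_1)=\inf_\Phi\Big(\sup_{n\in\mathcal N}\mathbb P_{g_0,n}(\Phi=1)+\sup_{n\in\mathcal N}\mathbb P_{g_1,n}(\Phi=0)\Big),$$

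where $\Phi$ runs through all tests. The test $\mathbf 1\{\|G_T-g_0\|\ge\|g_1-g_0\|/2\}$ shows that

$$\mathcal R_T^2\ge\tfrac18\|g_1-g_0\|^2e_T(g_1). \tag{4.1}$$

**Lemma 5.** *Let $\hat k>0$ and $g_1\in M$. Suppose that $P_1/P_0-1=D_1+D_2$ with even real functions $D_1,D_2$ and $|D_1|\le1/2$. Then*

$$1-e_T(g_1)\lesssim\|D_1/\hat k^2\|_{L^1}+\sqrt T\,\|D_2\|.$$

*Proof.* Assume that the right side is finite. Let $n_0,n_1$ be measurable, centred, stationary Gaussian processes, independent of $W$, with spectral densities

$$\nu_0=\frac{2|D_1|}{\hat k^2},\qquad \nu_1=\frac{(1+2|D_1|)(1+D_1)-1}{\hat k^2}.$$

Both densities lie between $0$ and $4|D_1|/\hat k^2$. The maximal ergodic inequality, applied in both time directions, gives

$$\mathbb P(n_i\notin\mathcal N)\le2L^{-2}\mathbb E\,n_i(0)^2\lesssim\|D_1/\hat k^2\|_{L^1}.$$

With weight $g_i$ and input $n_i$, the process $X$ is stationary Gaussian with spectral density $(1+\hat k^2\nu_i)/P_i$. These two densities differ by $(1+2|D_1|)D_2/P_1$. By Lemma 4 the two laws have distance $\lesssim\sqrt T\|D_2\|$. For any test, the sum of the two worst-case errors is at least one minus this distance minus $\sum_i\mathbb P(n_i\notin\mathcal N)$. ∎

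The next lemma is a spectral factorisation of Fejér–Riesz type. The constant $c$ is needed to satisfy the constraint in Lemma 1(2).

**Lemma 6.** *Let $p=\lceil s\rceil+3$. There is $\varepsilon_0>0$ with the following property. Let $w\in C_c^\infty(-r,r)$ be real and even, suppose that $\alpha_w=\int\hat w/P_0$ is positive, and put $c_w=\alpha_w^{-1}\int\xi^2\hat w/P_0$. If*

$$(1+|c_w|)\|w\|_{C^p}\le\varepsilon_0,\qquad (1+|c_w|)^2\|w\|_\infty^2\le\varepsilon_0\alpha_w, \tag{4.2}$$

*then $P_0+(\xi^2-c)\hat w=P_1$ for some $g_1\in M$ and some $c$ with $|c-c_w|\le1$.*

*Proof.* Put $F=(\xi^2-c)\hat w$ with $|c-c_w|\le1$. Then $|F|/P_0\lesssim(1+|c_w|)|\hat w|$, so $|F|\le P_0/2$ for small $\varepsilon_0$. By Taylor's formula and (4.2),

$$\int\log(1+F/P_0)=(c_w-c)\alpha_w+O(\varepsilon_0\alpha_w).$$

By the intermediate value theorem we may choose $c$ so that this integral vanishes. Then $\log(1+F/P_0)=\hat v$ for a real even Schwartz function $v$ with $v(0)=0$ and $\|v\|_{C^{p-2}}\lesssim\varepsilon_0$.

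Let $\Lambda$ be the Laplace transform of $v_+=v\mathbf 1_{[0,\infty)}$, and put $\chi=\chi_{g_0}e^\Lambda$. Then $|\chi(i\xi)|^2=P_0+F$. The function $u=\sum_{j\ge1}v_+^{*j}/j!$ lies in $W^{1,1}(\mathbb R)$ because $v(0)=0$. With $y_0=g_0(-\cdot)$ we obtain

$$\chi(\lambda)=\lambda-\int_0^\infty e^{-\lambda t}y(t)\,dt,\qquad y=y_0+y_0*u-u'.$$

We claim that $y$ is supported in $[0,r]$. We have $\chi(i\xi)=(P_0+F)(\xi)/\chi(-i\xi)$. The numerator is the Fourier transform of a distribution supported in $[-r,r]$. Since $1/\chi=e^{-\Lambda}/\chi_{g_0}$, the factor $1/\chi(-i\xi)$ is the transform of an integrable function supported in $(-\infty,0]$. Their convolution vanishes on $(r,\infty)$, which proves the claim.

Set $g_1=y(-\cdot)$. On $[0,r]$, convolution satisfies $(a_1*a_2)'=a_1(0)a_2+a_1'*a_2$. This gives $\|u\|_{C^{p-2}[0,r]}\lesssim\varepsilon_0$. It also shows that convolution with $u$ has norm $O(\varepsilon_0)$ on $H^j([0,r])$ for integers $0\le j\le\lceil s\rceil$, and hence on $H^s$ by interpolation. Thus $\|g_1-g_0\|_s\lesssim\varepsilon_0$, and $g_1\in M$ for small $\varepsilon_0$. ∎

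### 4.2 The consistency criterion

We need the Paley–Wiener construction (Koosis, 1988, Section IV.D). Let $\omega>0$ be even and nonincreasing on $[0,\infty)$, with $\int\langle\xi\rangle^{-2}\log\omega>-\infty$. Then every neighbourhood of zero supports a nonzero smooth real function $u$ with $|\hat u|\le\omega$.

**Theorem 2.** *Let $k$ satisfy the assumptions of Section 1. If (1.2) holds, then $\mathcal R_T\to0$. Otherwise $\liminf_T\mathcal R_T>0$.*

*Proof.* The first statement is Proposition 1. If (1.2) fails, then $\hat k>0$ everywhere. Choose a real $u\ne0$ in $C_c^\infty(-r/2,r/2)$ with $|\hat u|\le\hat k/\langle\xi\rangle$, and put $w=\varepsilon\,u*u(-\cdot)$.

Then $\hat w=\varepsilon|\hat u|^2$. So $\alpha_w$ is a positive multiple of $\varepsilon$, while $c_w$ does not depend on $\varepsilon$. For small $\varepsilon$, Lemma 6 gives a weight $g_1\ne g_0$. Lemma 5, with $D_1=(\xi^2-c)\hat w/P_0$ and $D_2=0$, yields $e_T(g_1)\ge1-C\varepsilon$ with $C$ independent of $T$. Now apply (4.1). ∎

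### 4.3 Analytic forcing

**Proposition 4.** *Let $k=k_\tau$. For all large $T$ and all $\varepsilon\in(0,1]$ there is $g_1\in M$ with*

$$\|g_1-g_0\|\gtrsim\varepsilon\rho_T,\qquad 1-e_T(g_1)\lesssim\varepsilon.$$

*Proof.* We use $\kappa,b,K,a_T$ from Section 3.2. Define $\Theta$ by $\cosh(\kappa\Theta(t))=b\cosh(\kappa t)$, with the principal inverse, and put

$$A(t)=K^{-1/2}e^{-2\tau K}\cos(K\Theta(t))\,e^{-t^2}.$$

Since the cosine is even, $\zeta\mapsto\cos(K\kappa^{-1}\operatorname{arcosh}\zeta)$ is holomorphic off $(-\infty,-1]$. Hence $A$ is holomorphic for $|\operatorname{Im}t|<4\tau$. It is even, and real on $\mathbb R$.

*The transform of $A$.* On $|\operatorname{Im}t|\le2\tau$ we have $\operatorname{Re}\cosh\kappa t\ge0$, so $|\operatorname{Im}\Theta|\le2\tau$. On the upper edge,

$$\Theta(x+2i\tau)=\pm\big(2i\tau+\kappa^{-1}\operatorname{arsinh}(b\sinh\kappa x)\big),$$

whose derivative is bounded by one. Thus $A_+=A(\cdot+2i\tau)$ satisfies $\|A_+\|\lesssim K^{-1/2}$ and $\|A_+'\|\lesssim K^{1/2}$. A shift of contour gives $\hat A_+(\xi)=e^{-2\tau\xi}\hat A(\xi)$. Since $\hat A$ is even, Carlson's inequality yields

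$$\int|\hat A(\xi)|\cosh^2(\tau\xi)\,d\xi\lesssim\|\hat A_+\|_{L^1}\lesssim\big(\|A_+\|\,\|A_+'\|\big)^{1/2}\lesssim1. \tag{4.3}$$

*Truncation to $(-r,r)$.* For real $|t|\ge r$ the value $\Theta(t)$ is real, so $|A(t)|\lesssim T^{-1/2}e^{-t^2}$. For $|t|<r$ we have $\cos(K\Theta)=\cosh(K\vartheta)$ with $\vartheta(t)=\kappa^{-1}\arccos(b\cosh\kappa t)$. This function satisfies

$$\vartheta(0)=2\tau-4\tau\gamma,\qquad \vartheta(0)-\vartheta(t)\asymp t^2,\qquad |\vartheta^{(j)}(t)|\lesssim(r-|t|)^{1/2-j}\quad(0\le j\le p).$$

In particular, $A(t)\asymp K^{-1/2}a_Te^{-K(\vartheta(0)-\vartheta(t))}$ on $[-r,r]$.

Multiply $\varepsilon A$ by a smooth even cutoff with values in $[0,1]$ that equals one for $|t|\le r-2K^{-2}$, vanishes for $|t|\ge r-K^{-2}$, and has $j$-th derivative $O(K^{2j})$. Call the product $w$. Then $w\ge0$. Since $K\vartheta\lesssim1$ for $r-2K^{-2}\le|t|\le r$, we obtain

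$$\|w-\varepsilon A\|\lesssim\varepsilon T^{-1/2},\qquad \|w\|_{C^p}\lesssim\varepsilon K^{C}a_T \tag{4.4}$$

for a constant $C$. Comparison with Gaussian integrals gives

$$\hat w(0)\asymp\varepsilon a_T/K,\qquad \|w\|_\infty\asymp\sqrt K\,\hat w(0),\qquad \int t^2w(t)\,dt\lesssim\hat w(0)/K.$$

Consequently $|\hat w|\le\hat w(0)$ everywhere, and $\hat w\ge\hat w(0)/2$ on $|\xi|\le c_1\sqrt K$ for some $c_1>0$.

*The second weight.* These bounds imply $\alpha_w\asymp\hat w(0)$. By (2.1) the function $\xi^2/P_0-1$ is integrable, so

$$\int\xi^2\hat w/P_0=2\pi w(0)+O(\hat w(0)).$$

Hence $|c_w|\lesssim\sqrt K$. As $a_T$ decays exponentially in $K$, condition (4.2) holds for large $T$, uniformly in $\varepsilon$. Lemma 6 gives $g_1\in M$ with $F=P_1-P_0=(\xi^2-c)\hat w$ and $|c|\lesssim\sqrt K$.

On $c_1\sqrt K/2\le|\xi|\le c_1\sqrt K$ we have $|F|/\langle\xi\rangle\gtrsim\sqrt K\,\hat w(0)$. By Lemma 1(3),

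$$\|g_1-g_0\|\gtrsim K^{3/4}\hat w(0)\asymp\varepsilon\rho_T.$$

*The testing error.* The function $q=(\xi^2-c)/P_0$ is $O(\sqrt K)$ everywhere and $O(1)$ for $|\xi|>\sqrt K$. Write $F/P_0=D_1+D_2$ with

$$D_1=q\hat w\,\mathbf 1_{|\xi|\le\sqrt K}+\varepsilon q\hat A\,\mathbf 1_{|\xi|>\sqrt K},\qquad D_2=q(\hat w-\varepsilon\hat A)\mathbf 1_{|\xi|>\sqrt K}.$$

Then $\|D_1\|_\infty\lesssim\sqrt K\|A\|_{L^1}\to0$, and $\sqrt T\|D_2\|\lesssim\varepsilon$ by (4.4). By (4.3),

$$\|D_1/\hat k_\tau^2\|_{L^1}\lesssim\varepsilon\big(a_Te^{2\tau\sqrt K}+1\big)\lesssim\varepsilon.$$

Lemma 5 completes the proof. ∎

**Theorem 3.** *Let $k=k_\tau$, $s>0$ and $L>0$, and let $M$ contain an interior weight $g_0$ as in Section 1. Then*

$$\mathcal R_T\asymp T^{-\frac s{2s+3}}+T^{-\gamma}(\log T)^{\gamma-\frac14}.$$

*Proof.* The upper bound is Theorem 1. Proposition 4 with a small fixed $\varepsilon$ and (4.1) give $\mathcal R_T\gtrsim\rho_T$. Reiß (2002, Section 6.1, Theorem 5) proves that for $s>0$ and $M$ with nonempty interior, the minimax risk of the unforced stationary equation is $\gtrsim T^{-s/(2s+3)}$. This is the submodel $n=0$. ∎

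**Remarks 1.**

- The exponent has a geometric meaning. Remove the half-lines $\{t\in\mathbb R:|t|\ge r\}$ from the strip $|\operatorname{Im}t|<2\tau$. Their harmonic measure is $1-|\operatorname{Im}\Theta|/(2\tau)$, and its value at the origin is $2\gamma$.

- At the critical width $\tau=\tau^*$ the logarithmic factor decides. The unforced rate is retained exactly when $\gamma\le1/4$, that is, when $s\le3/2$.

- The exponent is unchanged if $\mathcal N$ is reduced to the inputs with $|n|\le L$. To see this, take $\varepsilon=\varepsilon_1/\log T$ in Proposition 4 and clip the Gaussian inputs of Lemma 5 at $\pm L$. Their variance is $O(\varepsilon)$, so for small $\varepsilon_1$ the removed part has mean square at most $T^{-3}$. Clipping thus shifts $X$ by a function of expected squared norm $O(T^{-2})$ in $H^1[-r,T]$. Since $f_g\gtrsim\langle\xi\rangle^{-2}$, this norm dominates the Cameron–Martin norm, and the laws change by $o(1)$ in total variation. The lower bound therefore holds with $\rho_T/\log T$ in place of $\rho_T$.

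## 5 Hypothesis testing

We test $g=g_0$ with the input unknown under both hypothesis and alternative. Testing improves on the first term of the estimation rate and leaves the second unchanged.

Put $\rho_T^*=T^{-s/(2s+2.5)}+\rho_T$ and

$$\mathcal E_T(\rho)=\inf_\Phi\Big(\sup_{n\in\mathcal N}\mathbb P_{g_0,n}(\Phi=1)+\sup_{\substack{g\in M,\ \|g-g_0\|\ge\rho\\ n\in\mathcal N}}\mathbb P_{g,n}(\Phi=0)\Big).$$

**Theorem 4.** *Under the assumptions of Theorem 3, for every $\eta\in(0,1)$ there are $c_\eta,C_\eta>0$ such that, for large $T$,*

$$\mathcal E_T(C_\eta\rho_T^*)\le\eta,\qquad \mathcal E_T(c_\eta\rho_T^*)\ge1-\eta.$$

In both parts of the proof, $J=\lceil T^{1/(2s+2.5)}\rceil$.

### 5.1 Construction of a test

Let $j_1=\lceil2K\rceil$ and $\Delta=f_g-f_0$. Write $[\cdot]$ for the seminorm $[\cdot]_{j_1,J}$ and $(\cdot,\cdot)$ for its bilinear form. Let $I_1,I_2$ be the periodograms from the two halves of $[0,T]$, and put $Q=(I_1-f_0,I_2-f_0)$.

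Decompose $I_i-f_g=Y_i+Y_i'$ with $Y_i=f_g(|Z_i|^2-1)$. The functions $Y_1,Y_2$ are centred and independent. For deterministic $\mu$ we can write $(Y_i,\mu)=\int\psi(|Z_i|^2-1)$ with $|\psi|\lesssim j^4|\mu|_j$ on $[j,j+1]$. Lemma 2 therefore gives

$$\mathbb E[Y_i]^2\lesssim\frac{J^3}T,\qquad \mathbb E(Y_i,\mu)^2\lesssim\frac{J^2}T[\mu]^2,\qquad \mathbb E[Y_i']^2\lesssim\sum_{j_1\le j<J}j^2(e^{-4\tau j}+T^{-2})\lesssim\frac{J^3}{T^2}.$$

Conditioning on $Y_2$ shows that $\mathbb E(Y_1,Y_2)^2\lesssim J^5/T^2\asymp J^{-4s}$. Expand $Q$ and bound the terms containing some $Y_i'$ by the Cauchy–Schwarz inequality. This gives

$$\mathbb E\big|Q-[\Delta]^2\big|\lesssim J^{-2s}+J^{-s}[\Delta].$$

Distinguishing the cases $[\Delta]\le J^{-s}$ and $[\Delta]>J^{-s}$, we get $\mathbb E|Q_+^{1/2}-[\Delta]|\lesssim J^{-s}$.

By Proposition 3 and $K^3/T\lesssim\rho_T^2$, the statistic

$$\mathcal T=[I-f_0]_{\rm lo}+[I-f_0]_{j_0,j_1}+Q_+^{1/2}$$

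estimates $[\Delta]_{\rm lo}+[\Delta]_{j_0,j_1}+[\Delta]$ with mean absolute error $O(\rho_T^*)$. This quantity vanishes for $g=g_0$. By Proposition 2 it is at least $c\|g-g_0\|-C\rho_T^*$ in general. Rejecting when $\mathcal T$ exceeds a large multiple of $\rho_T^*$ proves the first assertion, by Markov's inequality.

### 5.2 Optimality of the test

Proposition 4 gives the lower bound of order $\rho_T$. It remains to obtain the order $J^{-s}$, for which we take $n=0$. We follow the mixture argument of Ingster (1993) and Reiß (2002, Section 8.3), with a variance bound in place of the step that required $s>1/4$.

Fix a nonzero $\zeta\in C_c^\infty(0,1)$. For $\omega\in\{\pm1\}^J$ put

$$u_\omega(t)=\varepsilon J^{-s-2}\sum_{j=1}^J\omega_j\zeta(j+Jt/r),\qquad h_\omega=u_\omega''.$$

Then $\|u_\omega^{(l)}\|\asymp\varepsilon J^{l-s-2}$ for each fixed $l$, and $\|h_\omega\|_s\lesssim\varepsilon$. For small $\varepsilon$, all weights $g_0+h_\omega$ and $g_0+h_\omega+h_{\omega'}$ lie in $M$.

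Let $\mathbb Q_g$ be the law of the unforced solution with weight $g$ whose initial segment on $[-r,0]$ has the stationary law for $g_0$. Lemma 4, applied to that segment, shows that $\mathbb Q_{g_0+h_\omega}$ and $\mathbb P_{g_0+h_\omega,0}$ have distance $o(1)$, uniformly in $\omega$.

Put $A_\omega(t)=\int X(t+v)h_\omega(v)\,dv$. By Girsanov's formula, the densities $\Lambda_\omega=d\mathbb Q_{g_0+h_\omega}/d\mathbb Q_{g_0}$ satisfy

$$\mathbb E_{\mathbb Q_{g_0}}[\Lambda_\omega\Lambda_{\omega'}]=\mathbb E_{\mathbb Q_g}[e^Y],\qquad g=g_0+h_\omega+h_{\omega'},\qquad Y=\int_0^TA_\omega A_{\omega'}\,dt.$$

Under $\mathbb Q_g$, the process $X$ is the sum of its independent responses to the initial segment and to the noise. Since $f_0\lesssim f_g$, its covariance is at most a constant times the stationary one. The covariance operator of $A_\omega$ on $L^2[0,T]$ therefore has squared Hilbert–Schmidt norm $\lesssim T\int|\hat h_\omega|^4f_g^2\lesssim T\|u_\omega'\|^4\lesssim J/T$. Wick's formula gives $\operatorname{Var}Y\lesssim J/T\to0$. As $Y$ is a Gaussian quadratic form, diagonalisation shows that $\log\mathbb Ee^Y=\mathbb EY+o(1)$.

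The response to the initial segment has bounded expected squared norm in $L^2(-r,\infty)$, under either initial law. Hence $\mathbb EY$ differs from its stationary value by $O(\|h_\omega\|^2)$. Using $|\xi^2f_g-1|\lesssim|\xi|^{-1}$, we obtain

$$\mathbb EY=T\int u_\omega'u_{\omega'}'+O\big(T\|u_\omega'\|\,\|u_{\omega'}\|\big)+o(1)=\theta\sum_j\omega_j\omega_j'+o(1),\qquad 0<\theta\lesssim\varepsilon^2J^{-1/2}.$$

All error terms are uniform in $\omega,\omega'$. The $\chi^2$-divergence of the uniform mixture from $\mathbb Q_{g_0}$ is thus at most $(1+o(1))\cosh(\theta)^J-1\le e^{C\varepsilon^4}-1+o(1)$. Since $\|h_\omega\|\asymp\varepsilon J^{-s}$, a small $\varepsilon$ gives the required bound. For each $T$ we use the larger of the two separations. This proves Theorem 4. ∎

## 6 Conclusion

For the forcing classes considered here, quasi-analyticity is the exact condition for uniformly consistent estimation. For analytic forcing, the ratio $r/\tau$ decides whether the rates of the unforced theory survive.

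Some questions remain open. The estimator uses $\tau$ and the class $M$, and we have not addressed adaptation or efficient computation. For uniformly bounded inputs the rate is determined only up to a factor $\log T$. Weights with point masses need a separate analysis, because an unknown mass at zero invalidates Lemma 1(2).
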